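\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EA}{\operatorname{Succ}^{\mathrm{EA}}}
\newcommand{\NS}{\operatorname{Succ}^{\mathrm{NS}}}
\newcommand{\MC}{\operatorname{Succ}^{\mathrm{MC}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\mle}{\preccurlyeq}
\newcommand{\mge}{\succcurlyeq}
\newcommand{\Da}{\widetilde{D}_{\alpha}}
\newcommand{\Ia}{\widetilde{I}_{\alpha}}

\title{Quantum channel coding: A factor-two rounding and a short proof of the entanglement-assisted strong converse exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

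\begin{document}
\maketitle

\begin{abstract}
We show that, for every finite-dimensional quantum channel and every number of classical messages, entanglement-assisted codes attain at least half of the optimal non-signaling success probability. This strengthens the dimension-dependent approximation of Oufkir and Berta [Quantum (2025)]. The code is position-based, the decoder is a sequence of weak measurements, and the analysis amounts to expanding one square. We also give a direct computation of the strong converse exponent of the meta-converse, based on its convexity in the rate. Together, these arguments yield a short proof of the entanglement-assisted strong converse exponent, first determined by Li and Yao. The only property of R\'enyi divergences that we import is data processing.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The best success probability for sending one of $M$ messages through a noisy channel is difficult to compute, whereas its non-signaling (NS) relaxation is a semi-definite program. For classical channels, Barman and Fawzi \cite{BF} rounded this relaxation to an actual code with ratio $1-e^{-1}$. Fawzi, Seif and Szil\'agyi \cite{FSS} treated classical-quantum channels, with a logarithmic loss. Oufkir and Berta \cite{OB} then compared NS codes with entanglement-assisted (EA) codes. They obtained the ratio $1-e^{-1}$ for measurement channels. For a general channel $\cN_{A\to B}$ with $\log|A|\ge e^2$, their main result \cite[Proposition 6]{OB} is
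\begin{equation}\label{eq:OB}
\EA(\cN,M)\ge\frac{\NS(\cN,M)}{2v\log\big(2vMe^{v}|A|^{v}|B|\big)},
\end{equation}
where $v$ counts the distinct eigenvalues of an optimal input state.

A multiplicative bound remains informative above capacity, where success probabilities are exponentially small. Accordingly, \cite[Corollary 7]{OB} derives from \eqref{eq:OB} the exact rate of decay of the EA success probability, known as the strong converse exponent. This exponent was first determined by Li and Yao \cite{LY}, who matched a converse of Gupta and Wilde \cite{GW}.

Both derivations need substantial machinery. Li and Yao pass through a log-Euclidean R\'enyi information and several minimax arguments. The proof of \eqref{eq:OB} uses input flattening, unitary designs and the matrix Chernoff inequality, and a de Finetti reduction is then needed to control $v$. The exponent of the relaxation is taken from Hayashi and Tomamichel \cite{HT}, whose proof uses universal permutation-invariant states and the G\"artner--Ellis theorem (see \cite[Theorem 8]{CGLQ} for a recent treatment on the same lines). Finally, the converse of \cite{GW} rests on the multiplicativity of completely bounded norms \cite{DJKR}. This suggests the following question:
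\begin{center}
\emph{Can the rounding and the exponent both be obtained by elementary arguments?}
\end{center}

\subsection{Overview of findings}

We give such arguments. The EA, NS and meta-converse (MC) success probabilities are defined in Section~\ref{sec:coding}.

\paragraph{Rounding with a constant ratio.} Our first result removes from \eqref{eq:OB} the dependence on the dimensions and on $v$, as well as the assumption on $|A|$.

\begin{prop}\label{prop:round}
For every finite-dimensional quantum channel $\cN$ and all integers $M,M'\ge1$,
\begin{equation}\label{eq:round}
\EA(\cN,M')\ge\frac{M}{M+M'-1}\,\NS(\cN,M).
\end{equation}
Furthermore,
\begin{equation}\label{eq:half}
\tfrac12\MC(\cN,M)\le\EA(\cN,M)\le\NS(\cN,M)\le\MC(\cN,M).
\end{equation}
\end{prop}

The denominator in \eqref{eq:OB} exceeds $2$, so \eqref{eq:half} implies \eqref{eq:OB}. It also implies the version for a fixed input state \cite[Proposition 16]{OB}, since fixing the input can only lower the NS value. Moreover, the additive loss in \eqref{eq:round} is at most $(M'-1)/(M+M'-1)$, which implies the additive bounds of \cite[Proposition 15]{OB}.

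As in the scheme of \cite{OB} for measurement channels, we use position-based coding \cite{AJW} and let the receiver test the positions one after another. The obstacle identified in \cite{OB} is that these tests do not commute when the output is quantum. We avoid it by making the Kraus operator for rejecting a position an \emph{affine} function of the test. The NS constraint then says that this operator averages to a scalar at every wrong position. The same follows for a product of such operators, whether or not they commute, and fluctuations around this scalar can only increase the success probability.

\paragraph{Exponent of the meta-converse.} Let $\Ia(\cN)$ be the sandwiched R\'enyi mutual information, defined in \eqref{eq:Ia}. We give a direct proof of the following formula from \cite[Corollary 2]{OB}. Here and below, the term $\alpha=1$ in a supremum is $0$.

\begin{prop}\label{prop:mc}
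For every finite-dimensional quantum channel $\cN$ and every $r\ge0$,
\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}-\frac1n\log\MC(\cN^{\otimes n},e^{nr})
=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}\big(r-\Ia(\cN)\big).
\end{equation}
\end{prop}

By time sharing, the left-hand side is convex in $r$, so it is determined by its supporting lines. It is therefore enough to find, for each slope, a good test at \emph{some} rate. Such a test can be read off from a spectral decomposition, and no large deviation theorem is needed.

\paragraph{Entanglement-assisted exponent.} The two propositions immediately give the theorem of \cite{GW,LY}, in the form of \cite[Corollary 7]{OB}.

\begin{cor}\label{cor:ea}
Let $\cN$ be a finite-dimensional quantum channel, let $r\ge0$, and let $M_n\ge1$ be integers with $\frac1n\log M_n\to r$. Then
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\EA(\cN^{\otimes n},M_n)
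&=\lim_{n\to\infty}-\frac1n\log\NS(\cN^{\otimes n},M_n)\\
&=\sup_{\alpha\ge1}\frac{\alpha-1}{\alpha}\big(r-\Ia(\cN)\big).
\end{align*}
\end{cor}

\paragraph{Relation to earlier work.} The plan of reaching the EA exponent through NS and MC is due to \cite{OB}, as is Lemma~\ref{lem:complete}. Giovannetti, Lloyd and Maccone \cite{GLM} already bounded the success probability of a sequential decoder by an averaged amplitude; see \cite{Wilde} for one-shot sequential decoding. What we add is that the NS constraint makes this average an exact scalar, which gives a bound linear in the NS value. Our position-dependent measurement strengths resemble the acceptance probabilities used in classical online rounding \cite{Alaei}. Related dimension-free estimates for independent copies in noncommutative $L_1(\ell_\infty)$ spaces were obtained by Junge and Parcet \cite{JP} through free probability; we do not use them. Fang and Song \cite{FS} recently compared the three success probabilities up to additive errors, in order to obtain second-order asymptotics.

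In the proof of Proposition~\ref{prop:mc}, the fixed point that we use is a regularized version of the optimality condition in \cite[Lemma 5]{HT}. A related convex duality argument, phrased with interpolation norms, appears in the work of Li, Qiu and Zhang \cite{LQZ} on soft covering and privacy amplification. Our proof of the converse combines two known ideas: it treats one channel use at a time, as in \cite{CMW}, and it does so with a form of the chain rule in \cite[Lemma 3.1]{DFR}. All of these steps are proved below.

\subsection{Notation}

All Hilbert spaces are finite-dimensional and logarithms are natural. We write $\cS(A)$ for the states on $A$, $|A|$ for its dimension, $\mle$ for the positive semi-definite order, and $\|\cdot\|_\alpha$ for the Schatten norm. A \emph{test} is an operator $O$ with $0\mle O\mle\dI$. Identity factors are often omitted, a dropped subscript denotes a partial trace, and negative powers are taken on the support.

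Let $R\simeq A$ and $|\Gamma\rangle=\sum_i|i\rangle_R|i\rangle_A$. A channel $\cN_{A\to B}$ has Choi matrix $J_{RB}=\cN(|\Gamma\rangle\langle\Gamma|)$. To $\rho\in\cS(R)$ we associate a purification and the corresponding output state,
\[
\phi^\rho_{RA}=\rho_R^{1/2}|\Gamma\rangle\langle\Gamma|\rho_R^{1/2},
\qquad
\zeta^\rho_{RB}=\cN(\phi^\rho_{RA})=\rho_R^{1/2}J_{RB}\,\rho_R^{1/2}.
\]

Throughout, $\alpha>1$ and $\theta\in(0,1)$ are related by $\theta=(\alpha-1)/\alpha$. The sandwiched R\'enyi divergence \cite{MDSFT,WWY} of two states is
\[
\Da(\zeta\|\tau)=\frac1\theta\log\big\|\tau^{-\theta/2}\zeta\,\tau^{-\theta/2}\big\|_\alpha
\]
when the support of $\tau$ contains that of $\zeta$, and $+\infty$ otherwise. We set
\begin{equation}\label{eq:Ia}
\Ia(\cN)=\sup_{\rho\in\cS(R)}\ \inf_{\sigma\in\cS(B)}\Da(\zeta^\rho_{RB}\|\rho_R\otimes\sigma_B).
\end{equation}

We use two standard inequalities. \emph{Data processing} \cite{Beigi,FL} states that $\Da(\cD(\zeta)\|\cD(\tau))\le\Da(\zeta\|\tau)$ for every channel $\cD$. The \emph{pinching inequality} \cite{Hayashi} states that $X\mle k\sum_{i=1}^kP_iXP_i$ whenever $X\mge0$ and $P_1,\dots,P_k$ are orthogonal projections summing to $\dI$.

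\section{Quantum channel coding}\label{sec:coding}

\subsection{Entanglement-assisted codes}

An EA code for $M$ messages consists of a state $\Psi_{E_AE_B}$ shared by Alice and Bob, encoding channels $\cE^m_{E_A\to A}$, and positive semi-definite operators $\Xi_m$ on $BE_B$ with $\sum_{m=1}^M\Xi_m\mle\dI$. The missing part of the identity can be added to any $\Xi_m$ without decreasing the success probability. Optimizing over all codes defines
\[
\EA(\cN,M)=\sup\ \frac1M\sum_{m=1}^M\Tr\big[\Xi_m\,(\cN\circ\cE^m)(\Psi)\big].
\]

\subsection{Non-signaling codes and the meta-converse}

If Alice and Bob may use any non-signaling bipartite channel, the optimal success probability is given by the semi-definite program \cite{WXD,WFT}
\begin{equation}\label{eq:sdp}
\NS(\cN,M)=\max\Big\{\Tr[\Lambda_{RB}J_{RB}]\ \Big|\ \rho\in\cS(R),\ 0\mle\Lambda_{RB}\mle\rho_R\otimes\dI_B,\ \Lambda_B=\tfrac1M\dI_B\Big\}.
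\end{equation}
The meta-converse \cite{MW} relaxes the last constraint to $\Lambda_B\mle\frac1M\dI_B$. Shared entanglement is non-signaling, so
\begin{equation}\label{eq:easy}
\EA(\cN,M)\le\NS(\cN,M)\le\MC(\cN,M).
\end{equation}
The operators $0\mle\Lambda\mle\rho\otimes\dI$ are exactly those of the form $\rho^{1/2}O\rho^{1/2}$ with $O$ a test. Hence, maximizing over states $\rho_R$ and tests $O_{RB}$,
\begin{align}
\NS(\cN,M)&=\max\big\{\Tr[\zeta^\rho O]\ \big|\ \Tr_R[\rho_RO]=\tfrac1M\dI_B\big\},\label{eq:ns}\\
\MC(\cN,M)&=\max\big\{\Tr[\zeta^\rho O]\ \big|\ \Tr_R[\rho_RO]\mle\tfrac1M\dI_B\big\}.\label{eq:mc}
\end{align}
We use \eqref{eq:mc} for every real $M>0$. The following observation from \cite{OB} turns its constraint into an equality.

\begin{lem}\label{lem:complete}
For every integer $M\ge1$, we have $\NS(\cN,M+1)\ge\frac{M}{M+1}\MC(\cN,M)$.
\end{lem}

\begin{proof}
Let $(\rho,O)$ be optimal in \eqref{eq:mc}. Then $T_B=\dI_B-M\Tr_R[\rho O]$ is a test, and hence so is $O'=(MO+\dI_R\otimes T_B)/(M+1)$. It satisfies $\Tr_R[\rho O']=\frac1{M+1}\dI_B$ and $O'\mge\frac M{M+1}O$.
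\end{proof}

\subsection{Strong converse exponent of the meta-converse}

We first identify $\Ia(\cN)$ as the best constant in a power-law bound on the meta-converse.

\begin{lem}\label{lem:cutoff}
Let $\alpha>1$, $\theta=(\alpha-1)/\alpha$ and $c\in\mathbb R$. Then $\Ia(\cN)\le c$ if and only if
\begin{equation}\label{eq:power}
\MC(\cN^{\otimes n},M)\le\Big(\frac{e^{nc}}{M}\Big)^{\theta}
\qquad\text{for all integers $n\ge1$ and all real $M>0$.}
\end{equation}
\end{lem}

\begin{proof}
That $\Ia(\cN)\le c$ implies \eqref{eq:power} is the converse bound, which we prove in Appendix~\ref{app:converse}. Here we assume \eqref{eq:power}. Fix $\rho\in\cS(R)$ and write $\zeta=\zeta^\rho$. We work on the support of $\rho$, extending tests by zero outside it.

\medskip\noindent\textbf{Choice of the output state.}
For a full-rank state $\sigma_B$, define
\[
X=(\rho\otimes\sigma)^{-\theta/2}\zeta\,(\rho\otimes\sigma)^{-\theta/2},
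\qquad
\omega_{RB}=X^\alpha/\Tr[X^\alpha].
\]
Since $\alpha\theta=\alpha-1$, we have
\begin{equation}\label{eq:norm}
\Tr[X\omega^\theta]=\|X\|_\alpha=e^{\theta\Da(\zeta\|\rho\otimes\sigma)}.
\end{equation}
Fix $\varepsilon\in(0,1)$ and put $\kappa=1/(1-\varepsilon)$. The continuous map $\sigma\mapsto(1-\varepsilon)\omega_B+\varepsilon\dI/|B|$ sends the compact convex set $\{\sigma\in\cS(B):\sigma\mge\varepsilon\dI/|B|\}$ into itself. By Brouwer's theorem it has a fixed point. We choose this $\sigma$, so that $\omega_B\mle\kappa\sigma$.

\medskip\noindent\textbf{Construction of tests.}
Write
\[
\rho^{\otimes n}=\sum_pp\,P_p,\qquad
\sigma^{\otimes n}=\sum_qq\,Q_q,\qquad
\omega^{\otimes n}=\sum_ww\,\Pi_w,
\]
where the sums run over the distinct positive eigenvalues. An eigenvalue of a tensor power is determined by how often each eigenvalue of the factor occurs, so each sum has at most $g=(n+1)^{|A||B|}$ terms. Consider the tests
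\[
O_{pqw}=(P_p\otimes Q_q)\,\Pi_w\,(P_p\otimes Q_q).
\]
Using $\Tr_{R^n}[P_p\Pi_wP_p]\mle\Tr_{R^n}[\Pi_w]\mle\omega_B^{\otimes n}/w\mle\kappa^n\sigma^{\otimes n}/w$, we obtain
\[
\Tr_{R^n}[\rho^{\otimes n}O_{pqw}]=p\,Q_q\Tr_{R^n}[P_p\Pi_wP_p]\,Q_q\mle\frac{\kappa^npq}{w}\,\dI_{B^n}.
\]
Thus $(\rho^{\otimes n},O_{pqw})$ is feasible in \eqref{eq:mc} for $\cN^{\otimes n}$ and $M=w/(\kappa^npq)$, and \eqref{eq:power} gives
\begin{equation}\label{eq:each}
\Big(\frac{w}{pq}\Big)^{\theta}\Tr[\zeta^{\otimes n}O_{pqw}]\le(\kappa e^c)^{n\theta}.
\end{equation}

\medskip\noindent\textbf{Summing over the tests.}
Pinching with the projections $P_p\otimes Q_q$ gives $(\omega^{\otimes n})^\theta\mle g^2\sum_{p,q,w}w^\theta O_{pqw}$. Together with \eqref{eq:norm} and \eqref{eq:each}, this yields
\[
e^{n\theta\Da(\zeta\|\rho\otimes\sigma)}
=\Tr\big[X^{\otimes n}(\omega^{\otimes n})^\theta\big]
\le g^2\sum_{p,q,w}\Big(\frac{w}{pq}\Big)^{\theta}\Tr[\zeta^{\otimes n}O_{pqw}]
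\le g^5(\kappa e^c)^{n\theta}.
\]
The state $\sigma$ does not depend on $n$, so letting $n\to\infty$ gives $\Da(\zeta\|\rho\otimes\sigma)\le c+\log\kappa$. As $\varepsilon$ and $\rho$ were arbitrary, $\Ia(\cN)\le c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
For $r\in\mathbb R$, put $E_n(r)=-\frac1n\log\MC(\cN^{\otimes n},e^{nr})$. This function is nonnegative and nondecreasing, and $E_n(0)=0$ by the choice $O=\dI$. Multiplying a test by $e^{-n\delta}$ shows that $E_n(r+\delta)\le E_n(r)+\delta$ for $\delta\ge0$, so $E_n$ is $1$-Lipschitz.

Taking tensor products of feasible pairs in \eqref{eq:mc} gives
\[
(n+k)E_{n+k}(r)\le nE_n(r)+kE_k(r),
\qquad
E_{2n}\Big(\frac{r+r'}2\Big)\le\frac{E_n(r)+E_n(r')}2 .
\]
By the first inequality and Fekete's lemma, $E(r)=\lim_nE_n(r)$ exists and equals $\inf_nE_n(r)$. The function $E$ inherits the properties of $E_n$ listed above. It is continuous and, by the second inequality, midpoint convex. Hence it is convex.

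Fix $r\ge0$. Lemma~\ref{lem:cutoff} gives $E(r)\ge\theta(r-\Ia(\cN))$ for every $\alpha>1$, so $E(r)$ is at least the supremum in \eqref{eq:exponent}. For the reverse inequality we may assume that $E(r)>0$. Take a supporting line of $E$ at $r$. Its slope $\mu$ lies in $(0,1]$, because $E(0)=0$ and $E$ is $1$-Lipschitz. Write this line as $t\mapsto\mu(t-c)$, so that $E(r)=\mu(r-c)$. For every $\theta\in(0,\mu)$, every $n$ and every $t\in\mathbb R$,
\[
E_n(t)\ge E(t)\ge\max\{0,\mu(t-c)\}\ge\theta(t-c).
\]
This is \eqref{eq:power} with $M=e^{nt}$. Lemma~\ref{lem:cutoff} therefore gives $\Ia(\cN)\le c$ for $\alpha=1/(1-\theta)$, whence
\[
\theta\big(r-\Ia(\cN)\big)\ge\theta(r-c)=\frac\theta\mu E(r).
\]
Letting $\theta\uparrow\mu$ completes the proof.
\end{proof}

\section{Approximation algorithms in the quantum setting}

\subsection{Approximation within a factor of two}

We now prove the rounding result. The argument does not use Lemma~\ref{lem:cutoff} or Proposition~\ref{prop:mc}.

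\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $(\rho,O)$ be optimal in \eqref{eq:ns}, and put $s=\Tr[\zeta^\rho O]=\NS(\cN,M)$. Consider the following code for $M'$ messages.

\begin{description}
\item[Shared entanglement.] For each $j=1,\dots,M'$ the parties share a copy of $\phi^\rho_{R_jA_j}$. Alice holds $A_j$ and Bob holds $R_j$.

\item[Encoding and transmission.] Given the message $m$, Alice feeds $A_m$ into the channel. Bob's state is then
\[
\zeta_m=\zeta^\rho_{R_mB}\otimes\bigotimes_{j\ne m}\rho_{R_j}.
\]

\item[Decoding.] Let $O_j$ denote $O$ acting on $R_jB$, and set
\[
a_j=\frac{M}{M+j-1}\in(0,1],\qquad K_j=\dI-a_jO_j .
\]
Bob visits the positions in the order $j=M',\dots,1$ and outputs the first one that he accepts. At position $j$, rejection has Kraus operator $K_j$ and acceptance has effect $\dI-K_j^2\mge0$. His decoding operators are thus
\[
\Xi_m=L_m^\dagger(\dI-K_m^2)L_m,
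\qquad\text{where } L_m=K_{m+1}\cdots K_{M'}\text{ and }L_{M'}=\dI .
\]
Since $\Xi_m=L_m^\dagger L_m-L_{m-1}^\dagger L_{m-1}$, they sum to $\dI-L_0^\dagger L_0\mle\dI$.
\end{description}

\noindent\textbf{Analysis of the scheme.}
Fix $m$ and consider $\Tr[\zeta_mO_mL_m]$. For $j>m$, the system $R_j$ appears only in the factors $\rho_{R_j}$ and $K_j$. Tracing it out therefore replaces $K_j$, at its place in the product, by
\[
\Tr_{R_j}[\rho_{R_j}K_j]=\Big(1-\frac{a_j}M\Big)\dI_B=\frac{M+j-2}{M+j-1}\,\dI_B,
\]
where we used the constraint in \eqref{eq:ns}. The product of these scalars telescopes, and so
\begin{equation}\label{eq:amplitude}
\Tr[\zeta_mO_mL_m]=\ell_m s,\qquad\text{where }\ell_m=\frac{M+m-1}{M+M'-1}.
\end{equation}
Expanding a square, and using \eqref{eq:amplitude} and its complex conjugate, we find
\begin{equation}\label{eq:square}
0\le\Tr\big[\zeta_m(L_m-\ell_m\dI)^\dagger O_m(L_m-\ell_m\dI)\big]
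=\Tr[\zeta_mL_m^\dagger O_mL_m]-\ell_m^2s .
\end{equation}
Moreover, $O_m^2\mle O_m$ implies $\dI-K_m^2\mge(2a_m-a_m^2)O_m$. Hence
\[
\Tr[\zeta_m\Xi_m]\ge(2a_m-a_m^2)\,\ell_m^2\,s=\frac{M(M+2m-2)}{(M+M'-1)^2}\,s .
\]
The average of $M+2m-2$ over $m=1,\dots,M'$ is $M+M'-1$, which proves \eqref{eq:round}.

Finally, \eqref{eq:round} and Lemma~\ref{lem:complete} give
\[
\EA(\cN,M)\ge\frac{M+1}{2M}\NS(\cN,M+1)\ge\frac12\MC(\cN,M).
\]
Together with \eqref{eq:easy}, this proves \eqref{eq:half}.
\end{proof}

\subsection{Channels with a classical input or output}

\paragraph{Classical input.} Suppose that $J=\sum_x|x\rangle\langle x|\otimes W_x$. Dephasing $R$ preserves the constraints and the objective in \eqref{eq:sdp}, so we may take $\rho$ diagonal and $O$ block diagonal in $x$. Then every $\zeta_m$ and $\Xi_m$ is block diagonal in $(x_1,\dots,x_{M'})$. The success probability of our scheme is therefore an average over ordinary codes, whose codewords are drawn independently from $\rho$. In particular, some \emph{unassisted} code satisfies the bound \eqref{eq:round}. This replaces the logarithmic loss of \cite{FSS} by a constant.

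\paragraph{Classical output.} The better ratio of \cite[Proposition 3]{OB} for measurement channels fits the same scheme, and we recall their argument. Dephasing $B$, we may take $O$ block diagonal on $B$, so that the operators $O_j$ commute. Choosing $K_j=(\dI-O_j)^{1/2}$ then gives $\Xi_m=O_m\prod_{j>m}(\dI-O_j)$. The computation leading to \eqref{eq:amplitude} yields $\Tr[\zeta_m\Xi_m]=(1-\frac1M)^{M'-m}s$. Averaging over $m$ gives the ratio $\frac M{M'}\big(1-(1-\frac1M)^{M'}\big)$, which is at least $1-e^{-1}$ when $M'=M$.

\subsection{Application: the entanglement-assisted strong converse exponent}

\begin{proof}[Proof of Corollary~\ref{cor:ea}]
Put $r_n=\frac1n\log M_n$, and let $E_n$ be as in the proof of Proposition~\ref{prop:mc}. By \eqref{eq:half} applied to $\cN^{\otimes n}$, both $-\frac1n\log\EA(\cN^{\otimes n},M_n)$ and $-\frac1n\log\NS(\cN^{\otimes n},M_n)$ lie within $\frac{\log2}n$ of $E_n(r_n)$. Since $|E_n(r_n)-E_n(r)|\le|r_n-r|\to0$, the claim follows from Proposition~\ref{prop:mc}.
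\end{proof}

\section{Conclusion}

For finite-dimensional channels, the EA, NS and MC success probabilities agree within a factor of two. Their common strong converse exponent can be computed from convexity, a fixed point, pinching and data processing. We do not know whether the ratio $\frac12$ is optimal, or whether $1-e^{-1}$ can be achieved for all quantum channels. Like other position-based codes, ours uses one entangled pair per message. This is free in the EA model, but it would be interesting to obtain a constant ratio with less entanglement.

\appendix

\section{Converse bound for the meta-converse}\label{app:converse}

We complete the proof of Lemma~\ref{lem:cutoff} by showing that $\Ia(\cN)\le c$ implies \eqref{eq:power}. For EA codes this bound is due to \cite{GW}. The proof below uses only data processing.

\medskip\noindent\textbf{One channel use.}
Any state $\xi_{CA}$ can be obtained from the purification $\phi^\rho_{RA}$ of $\xi_A$, where $\rho=\xi_A^{\top}$, by applying a channel from $R$ to $C$. Data processing therefore gives
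\begin{equation}\label{eq:mixed}
\inf_{\sigma\in\cS(B)}\Da(\cN(\xi_{CA})\|\xi_C\otimes\sigma)\le\Ia(\cN)\le c .
\end{equation}
Now let $\eta_{CA}$ and $\tau_C$ be states with $\Da(\eta_C\|\tau_C)<\infty$, and define
\[
Y_{CA}=\tau_C^{-\theta/2}\eta_{CA}\,\tau_C^{-\theta/2},
\qquad
\xi_{CA}=\frac{Y_C^{(\alpha-1)/2}\,Y_{CA}\,Y_C^{(\alpha-1)/2}}{\Tr[Y_C^\alpha]} .
\]
Then $\xi_{CA}$ is a state with marginal $\xi_C=Y_C^\alpha/\Tr[Y_C^\alpha]$, and consequently
\[
\tau_C^{-\theta/2}\eta_{CA}\,\tau_C^{-\theta/2}
=\|Y_C\|_\alpha\ \xi_C^{-\theta/2}\xi_{CA}\,\xi_C^{-\theta/2}.
\]
Applying $\cN$, conjugating by $\sigma_B^{-\theta/2}$ and taking $\frac1\theta\log\|\cdot\|_\alpha$ gives the chain rule
\[
\Da(\cN(\eta_{CA})\|\tau_C\otimes\sigma)
=\Da(\eta_C\|\tau_C)+\Da(\cN(\xi_{CA})\|\xi_C\otimes\sigma).
\]
The two sides are finite for the same states $\sigma$. Indeed, $\eta$ and $\xi$ are obtained from each other by conjugating with operators on $C$, so $\cN(\eta_A)$ and $\cN(\xi_A)$ have the same support. By \eqref{eq:mixed},
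\begin{equation}\label{eq:step}
\inf_{\sigma\in\cS(B)}\Da(\cN(\eta_{CA})\|\tau_C\otimes\sigma)\le\Da(\eta_C\|\tau_C)+c .
\end{equation}

\medskip\noindent\textbf{Iteration.}
Let $(\rho_{R^n},O)$ be feasible in \eqref{eq:mc} for $\cN^{\otimes n}$ and $M$, write $\zeta=\cN^{\otimes n}(\phi^\rho_{R^nA^n})$, and fix $\delta>0$. We choose states $\sigma_1,\dots,\sigma_n$ successively so that, for $k=0,\dots,n$,
\[
\Da(\zeta_{R^nB_1\cdots B_k}\|\tau_k)\le k(c+\delta),
\qquad\text{where }\tau_k=\rho\otimes\sigma_1\otimes\cdots\otimes\sigma_k .
\]
For $k=0$ this holds because $\zeta_{R^n}=\rho$. To choose $\sigma_k$, apply \eqref{eq:step} with $C=R^nB_1\cdots B_{k-1}$ and $\tau_C=\tau_{k-1}$, taking for $\eta$ the state of $CA_k$ after the first $k-1$ channel uses.

Feasibility of $O$ gives $\Tr[\tau_nO]\le1/M$. Apply data processing to the measurement $\{O,\dI-O\}$ and keep only the term of the first outcome. This yields
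\[
\Tr[\zeta O]^\alpha\le\big(\Tr[\tau_nO]\,e^{\Da(\zeta\|\tau_n)}\big)^{\alpha-1}
\le\Big(\frac{e^{n(c+\delta)}}{M}\Big)^{\alpha-1}.
\]
Taking $\alpha$-th roots and letting $\delta\to0$ proves \eqref{eq:power}. \qed

\end{document}
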